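# Stateless Stochastic Proximal Methods for Nonconvex Nonsmooth Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic algorithms for a smooth nonconvex loss with a convex nonsmooth regularizer, when the batch size $N$ is constant and the server remembers only the model between updates. Proximal SGD is such a *stateless* method, but it fails to drive the subgradient residual to zero. The known remedies carry gradient information from one update to the next. We ask whether this extra state is necessary.

On smooth problems, SGD tuned to respond within $M$ updates has a noise floor of order $\sigma^2/(NM)$. We prove that the best floor of a stateless method is larger by a factor of exact order $\log\log M$ for the $\ell_1$ penalty and for nonnegativity constraints, under sub-Gaussian noise. For the group lasso the factor has exact order $\log M$. The lower bounds cover every randomized, time-varying stateless rule. The upper bounds come from one simple algorithm that prunes and periodically revives coordinates. With the $\ell_1$ penalty it converges at the rate $O(\sqrt{\log\log K/K})$ after $K$ updates, under gradient delays up to order $\sqrt K$.

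## 1 Introduction

Large models are often trained on a parameter server, which receives mini-batch gradients from asynchronous workers. Stochastic gradient descent (SGD) asks very little of the server: each gradient is applied and then forgotten. With a sparse model, such a server stores nothing for a coordinate that is zero.

Sparse models are obtained from the regularized problem

$$\min_{x\in\mathbb R^d}\ \Psi(x):=f(x)+h(x), \tag{1}$$

where $f$ is smooth and possibly nonconvex, and $h$ is convex and possibly nonsmooth. Zhu, Niu and Li (2018) study asynchronous proximal SGD (ProxSGD) for (1). They state that its squared gradient mapping, evaluated at the algorithm's own step size, decays as $O(1/\sqrt K)$ with a constant batch size and no variance reduction.

That statement is false. Take $h(x)=|x|$, $f=0$, and stochastic gradients $\pm2$ with equal probability. For any step size $\eta$, each new iterate has absolute value at least $\eta$ with probability at least $1/2$. The gradient mapping at such a point has norm one. The error lies in their Lemma 5, whose proof drops the correlation between the noise and the next iterate.

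This failure of ProxSGD is known (Gao, Rodomanov and Stich, 2024). It can be repaired by accumulating a large batch (Ghadimi, Lan and Zhang, 2016), by momentum (Gao et al., 2024), or by a normal map (Qiu, Jiang and Milzarek, 2023). Each repair retains gradient information that cannot be recovered from the model.

The claim of Zhu et al. therefore leaves a question that, to our knowledge, has not been asked. *Can some other rule, which also forgets each constant-size batch after using it, achieve the guarantee claimed for ProxSGD?* We measure stationarity by the distance from zero to $\partial\Psi(x)$, which dominates every gradient mapping. Our contributions are the following.

- We give a stateless algorithm, Asyn-PruneSGD, for the $\ell_1$ penalty, nonnegativity constraints and the group lasso. It attains the claimed noise floor up to an iterated logarithm for the first two and a logarithm for the third. To our knowledge, no stateless method was known to converge in this measure.
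- We prove that no stateless rule can avoid these factors. The iterated logarithm is necessary for every regularizer with a vertex. Thus state does help, and we determine by how much.
- We show that the algorithm keeps its rate for delays up to order $\sqrt K$. Zhu et al. require delays of order at most $K^{1/4}$.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $a_+=\max\{a,0\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.1 Stochastic Optimization Problems

The loss is $f(x)=\mathbb E_\xi F(x;\xi)$. The function $h$ is proper, closed and convex, and $\Psi^*:=\inf\Psi$ is finite.

We call $h$ *basic* if $x$ splits into blocks $x_j$ with $h(x)=\sum_jh_j(x_j)$, where each block is of one of two types:

- a *norm block* has $h_j(x_j)=\mu_j\|x_j\|$ with $\mu_j\ge0$;
- a *sign block* is scalar, $h_j$ is the indicator of $[0,\infty)$, and we set $\mu_j=0$.

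Penalties that differ from these by a smooth term, such as the elastic net, are handled by moving that term into $f$.

For general $h$, a point $x$ is a *vertex* if $\partial h(x)$ has nonempty interior and is not all of $\mathbb R^d$. The origin is a vertex of every norm, of the nonnegativity constraint, and of the nonnegative PCA constraint used by Zhu et al.

### 2.2 Proximal Operators and Stationarity

Let $\operatorname{prox}_{\eta h}(x)=\arg\min_y\{h(y)+\|y-x\|^2/(2\eta)\}$. The gradient mapping is $P(x,g,\eta)=(x-\operatorname{prox}_{\eta h}(x-\eta g))/\eta$.

**Definition 1 (Residual).** $R(x):=\operatorname{dist}(0,\nabla f(x)+\partial h(x))$, with $R(x)=\infty$ if $\partial h(x)$ is empty.

It is standard that $R(x)=\sup_{\eta>0}\|P(x,\nabla f(x),\eta)\|$. We use this scale-free quantity because a general update rule has no distinguished step size.

### 2.3 Stateless Parameter Servers

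At update $k$ the server receives the average of $N$ possibly delayed gradients,

$$\tilde G^k=\frac1N\sum_{i=1}^N\nabla F(x^{k-\tau(k,i)};\xi_{k,i}).$$

**Definition 2 (Stateless rule).** A stateless rule is a sequence of measurable maps $U_k$, applied as $x^{k+1}=U_k(x^k,\tilde G^k,\omega_k)$, where the $\omega_k$ are independent random seeds.

The maps may depend on $h$ and on the constants in the assumptions below. They may couple coordinates and be discontinuous. They may even encode information in the digits of the model.

## 3 Asynchronous Proximal SGD with Pruning

A stateless server knows nothing about a block that is zero. It must occasionally make the block nonzero to learn whether it should stay at zero. ProxSGD does this too often. Our algorithm does it once per epoch, and prunes the block as soon as the evidence is sufficient.

On a norm block let $u(z)=z/\|z\|$, with $u(0)$ a fixed unit vector. On a sign block let $u(z)=1$. For any real $\theta$, define

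$$S_\theta(z)=\big(\langle z,u(z)\rangle-\theta\big)_+\,u(z).$$

Let $s_j^2$ bound the variance of block $j$ of $\tilde G^k$. Given a step size $\eta$ and a confidence parameter $\ell$, set

$$r_{t,j}=s_j\sqrt{\ell/t},\qquad \theta_{t,j}=\eta t(\mu_j-r_{t,j}),\qquad\theta_{0,j}=0.$$

> **Algorithm 1: Asyn-PruneSGD (server side).** Repeat the following epoch.
>
> 1. For $T$ updates, where $T$ is the delay bound, discard the gradient and keep $x$.
> 2. For $t=1,\dots,B$, receive $\tilde G$. For each block $j$ such that $t=1$ or $x_j\ne0$, set
> $$x_j\leftarrow S_{\theta_{t,j}}\big(x_j+\theta_{t-1,j}\,u(x_j)-\eta\tilde G_j\big).$$

Workers pull models and push gradients as usual. The position in the epoch depends only on $k$, so the rule is stateless.

For an $\ell_1$ coordinate that stays positive, the update is that of ProxSGD with $\mu_j$ lowered by $s_j\sqrt\ell(\sqrt t-\sqrt{t-1})$. A coordinate that lands on zero stays there until the next epoch.

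## 4 Convergence Analysis

### 4.1 Assumptions and Metrics

**Assumption 1 (Lipschitz gradient).** $\nabla f$ is $L$-Lipschitz.

**Assumption 2 (Noise).** For every $x$ and $j$, the vector $\nabla_jF(x;\xi)-\nabla_jf(x)$ has mean zero and second moment at most $\sigma_j^2$. We put $\sigma^2=\sum_j\sigma_j^2$, $s_j^2=\sigma_j^2/N$ and $s^2=\sigma^2/N$.

**Assumption 3 (Delays and independence).** All delays are at most $T$, and every gradient is evaluated at a model of the current run. Given the past and the delays of update $k$, the $\xi_{k,i}$ are independent copies of $\xi$.

By the *scalar case* we mean that all blocks are scalar and the noise in block $j$ is sub-Gaussian with variance proxy $\sigma_j^2$. Define the initial error

$$\Delta(x)=\Psi(x)-\Psi^*+R(x)^2/L.$$

For basic $h$, one exact proximal step shows that $\Delta(0)\le3(\Psi(0)-\Psi^*)$.

**Definition 3 (Response time and noise floor).** A rule has response time $M\in\mathbb N$ and noise floor $\phi$ if

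$$\frac1K\sum_{k=k_0}^{k_0+K-1}\mathbb E\,R(x^k)^2\le\frac{ML\,\Delta(x^{k_0})}{K}+\phi \tag{2}$$

for every admissible problem, every starting time $k_0$, every starting model $x^{k_0}\in\operatorname{dom}h$, and every $K\ge M$.

This is the usual form of a constant-step guarantee. For $h=0$ and no delay, SGD satisfies it with $M\asymp1/(L\eta)$ and $\phi\asymp\sigma^2/(NM)$. Theorem 1 of Zhu et al. claims the same trade-off for the gradient mapping of ProxSGD.

### 4.2 Theoretical Results

**Theorem 1 (Upper bound).** *Let $h$ be basic and let Assumptions 1–3 hold. Let $B\ge\max\{T,16\}$ and $I=1+\lfloor\log_2B\rfloor$. Take $\ell=8\log(2eI)$ in the scalar case and $\ell=16I$ otherwise. There is an absolute constant $c_0>0$ such that Algorithm 1 with $\eta=c_0/(LB)$ satisfies (2) with*

$$M\le CB,\qquad \phi\le C\,\frac{\ell\sigma^2}{NB}.$$

**Corollary 1.** *Let $\Delta=\Delta(x^1)>0$. Put $\kappa=\log\log K$ in the scalar case and $\kappa=\log K$ otherwise. If $K\ge\max\{16,T,\kappa\sigma^2/(NL\Delta)\}$, then a suitable $B$ gives*

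$$\frac1K\sum_{k=1}^K\mathbb E\,R(x^k)^2\le C\sqrt{\frac{L\Delta\sigma^2\kappa}{NK}}+C\,\frac{(T+1)L\Delta}{K}.$$

**Theorem 2 (Lower bound).** *Let the noise be constrained by its total variance $\sigma^2>0$. Consider either of these cases:*

- *(a) $h$ has a vertex, and $\kappa(M)=\log\log M$;*
- *(b) $h(x)=\mu\|x\|$ with $\mu>0$ and $d\ge2$, and $\kappa(M)=\log M$.*

*There is $M_0=M_0(h,\sigma^2/N)$ such that every stateless rule with response time $M\ge M_0$ and noise floor $\phi$ satisfies*

$$\phi\ge c\,\frac{\sigma^2\kappa(M)}{NM}.$$

*The loss persists in the long run. If $\phi\le\frac{\sigma^2}{2N}M^{-0.99}$, then some fixed problem, started at its minimizer, has*

$$\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb E\,R(x^k)^2\ge c\,\frac{\sigma^2\kappa(M)}{NM}.$$

*Both claims hold even if (2) is required only for strongly convex quadratic $f$, additive Gaussian noise and zero delays.*

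**Remark 1 (Tightness).** For the $\ell_1$ penalty and for nonnegativity, the hard problems have noise in one fixed coordinate, so they belong to the scalar case. Case (b) is a group lasso with one group. Hence, for large $M\ge CT$, the theorems match in the worst case over block structures and over variances with a given sum.

**Remark 2 (Comparison with stateful methods).** A server with an accumulator can average $B$ batches at a fixed model and then take one proximal step of size $1/(2L)$. If $e$ is the gradient error and $\delta$ the step, then

$$R(x+\delta)\le3L\|\delta\|+\|e\|,\qquad \Psi(x+\delta)\le\Psi(x)-L\|\delta\|^2+\|e\|^2/(2L).$$

Without delays, these give (2) with $M=O(B)$ and $\phi=O(\sigma^2/(NB))$. The factor $\kappa(M)$ is therefore caused by statelessness.

**Remark 3 (Exact sparsity).** Each nonzero norm block with $\|\nabla_jf(x)\|\le\mu_j-a$ contributes at least $a^2$ to $R(x)^2$. For every margin $a>0$, Corollary 1 thus sends the average number of these blocks to zero.

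**Remark 4 (Speedup with respect to staleness).** The first term of Corollary 1 dominates whenever $T+1\le\sqrt{K\kappa\sigma^2/(NL\Delta)}$. In this range the delay does not change the order of the bound.

## 5 Related Work

Ghadimi et al. (2016) analyze ProxSGD with a floor of order $\sigma^2/N$. Davis and Drusvyatskiy (2019) obtain $O(1/\sqrt K)$ with a constant batch for the squared gradient of the Moreau envelope. Their result says that the iterate is *close to* a point of small residual. Xu et al. (2021) extend it to delays of order $K^{1/4}$. Condat and Richtárik (2026) give exact last-iterate bounds for ProxSGD.

The closest work is Gao et al. (2024). They show that the residual of ProxSGD stalls and that momentum restores the optimal rate. Their lower bound concerns one algorithm, while Theorem 2 concerns every stateless rule.

Until a block is pruned, Algorithm 1 is restarted regularized dual averaging (Xiao, 2010) with a lowered threshold, where the dual vector is read back from the model. Lee and Wright (2012) prove support identification for dual averaging, and Chao and Cheng (2019) study other threshold schedules. Pruning by confidence bounds follows successive elimination (Even-Dar, Mannor and Mansour, 2006). Reviving pruned weights is a known training heuristic (Han et al., 2017). Discarding stale gradients, as our pause does, is also a known device (see Attia, Gaash and Koren, 2024).

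The iterated logarithm comes from sequential tests for the sign of a mean (Farrell, 1964; Darling and Robbins, 1967). Our proof of case (a) uses a change of measure over disjoint scales, in the style of Chen and Li (2015). The new step is a reduction from stateless optimization to testing. It is needed because the server continues to receive gradients at no cost while it rests at the vertex.

## 6 Concluding Remarks

A server that forgets every gradient can still find points of small residual with a constant batch size. Its noise floor exceeds that of a stateful server by an iterated logarithm for the lasso and by a logarithm for the group lasso.

Our results have three limits. The algorithm needs a basic regularizer and known variance bounds. For the lasso with only finite variance, we place the factor between $\log\log M$ and $\log M$. Finally, Theorem 2 concerns the residual $R$ and guarantees of the form (2), which hold for all $\Delta$ and $K$ at once. We do not claim that Corollary 1 is optimal among rules tuned to a single pair $(\Delta,K)$.

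## Appendix A. Auxiliary Lemmas

We omit the index $j$ when discussing a single block. We use two standard facts. First, both $\operatorname{prox}_{\lambda h}$ and $\mathrm{Id}-\operatorname{prox}_{\lambda h}$ are nonexpansive. Second, if $y^+=\operatorname{prox}_{\lambda h}(y-\lambda g)$, then (Ghadimi et al., 2016)

$$\langle g,y^+-y\rangle+h(y^+)-h(y)\le-\|y^+-y\|^2/\lambda. \tag{3}$$

**Lemma 1.** *On a block of a basic regularizer:*

1. *$S_{\theta_t}(z)=\operatorname{prox}_{\eta th}(z+\eta tr_tu(z))$.*
2. *If $x=S_\theta(z)\ne0$, then $u(x)=u(z)$ and $z=x+\theta u(x)$.*
3. *If $0\ne x\in\operatorname{dom}h$, then $\partial h(x)=\{\mu u(x)\}\subset\partial h(0)$.*
4. *$\|\operatorname{prox}_{\lambda h}(\lambda w)\|=\lambda\operatorname{dist}(w,\partial h(0))$.*

*Proof.* On a norm block, $\partial h(0)$ is the ball of radius $\mu$ and $\operatorname{prox}_{\lambda h}(z)=(\|z\|-\lambda\mu)_+u(z)$. On a sign block, $\partial h(0)=(-\infty,0]$ and $\operatorname{prox}_{\lambda h}(z)=z_+$. Each claim follows by substitution. ∎

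**Lemma 2.** *Let $\zeta_1,\dots,\zeta_B$ be martingale differences with conditional second moments at most $s_j^2$. In the scalar case, assume they are conditionally sub-Gaussian with this variance proxy. Put $\alpha_t=\frac1t\sum_{i\le t}\zeta_i$ and $m=\max_{t\le B}t\|\alpha_t\|^2$. With $\ell$ as in Theorem 1,*

$$\mathbb Em\le\ell s_j^2/2,\qquad \mathbb P(\|\alpha_t\|\le r_t\text{ for all }t\le B)\ge1/2.$$

*Moreover, $\sum_t\mathbb E(|\alpha_t|-r_t)_+^2\le s_j^2$ in the scalar case, and $\sum_t\mathbb E\|\alpha_t\|^2\le\ell s_j^2$ otherwise.*

*Proof.* Cover $\{1,\dots,B\}$ by the $I$ ranges $[2^i,2^{i+1})$, and note that $\sum_{t\le B}1/t\le I$.

In general, Doob's inequality bounds the expected maximum of $t\|\alpha_t\|^2$ on each range by $8s_j^2$. Hence $\mathbb Em\le8Is_j^2$. Also $\mathbb E\|\alpha_t\|^2\le s_j^2/t$.

In the scalar case, the maximal Azuma–Hoeffding inequality on each range gives $\mathbb P(m>s_j^2y)\le2Ie^{-y/4}$. Integrating yields $\mathbb Em\le4s_j^2\log(2eI)$ and

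$$\mathbb E(|\alpha_t|-r_t)_+^2\le\frac{\mathbb E(m-\ell s_j^2)_+}{t}\le\frac{8Ie^{-\ell/4}s_j^2}{t}\le\frac{s_j^2}{It}.$$

In both cases the probability bound is Markov's inequality for $m$. ∎

**Lemma 3.** *For every fixed $a\ge0$, we have $\sum_{t\ge1}a^2\,\mathbf 1[a\le6r_t]\le36\,\ell s_j^2$.*

*Proof.* For $a>0$, the condition is $t\le36\ell s_j^2/a^2$. ∎

## Appendix B. Convergence Analysis for Asyn-PruneSGD

Consider one epoch, and condition on its starting model $y$ and on the past. The first epoch of a run may begin after step $p$, where $0\le p<B$. All later epochs have $p=0$.

Let $y_t$ be the model after step $t$, so that $y_p=y$. Because of the pause, step $t$ uses only gradients at $y_p,\dots,y_{t-1}$. Write its input as $\tilde g_t+\zeta_t$, where $\tilde g_t$ averages the true gradients at those points. Define

$$g=\nabla f(y),\qquad\alpha_t=\frac1t\sum_{i=p+1}^t\zeta_i,\qquad\beta_t=\frac1t\sum_{i=p+1}^t(\tilde g_i-g),\qquad e_t=\alpha_t+\beta_t,$$

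$$b_j=\max_t\|\beta_{t,j}\|,\qquad\delta=y_B-y,\qquad\lambda=\eta B=c_0/L,\qquad V=R(y)^2+\ell s^2/B.$$

Lemma 2 applies to each block, with $\zeta_i=0$ for $i\le p$. We assume $c_0\le1/4$. The constants in the following lemmas do not depend on $c_0$.

### B.1 Milestone lemmas

**Lemma 4 (Displacement).** *We have $L^2\,\mathbb E\max_{i\le t}\|y_i-y\|^2\le Cc_0^2Vt/B$ and $\sum_j\mathbb Eb_j^2\le Cc_0^2V$.*

**Lemma 5 (Residual within an epoch).** *We have $\sum_{t=p+1}^B\mathbb ER(y_t)^2\le CBV$ and $\mathbb ER(y_B)^2\le CV$.*

Write $R(x)^2=R_0(x)^2+R_1(x)^2$, where the two terms collect the zero and the nonzero blocks of $x$, respectively.

**Lemma 6 (Descent).** *Let $p=0$ and $H=c_0^2R(y)^2+\ell s^2/B$. Then*

$$\mathbb E\Psi(y_B)\le\Psi(y)-\frac{\mathbb E\|\delta\|^2}{4\lambda}+C\lambda H, \tag{4}$$

$$R_0(y)^2+\mathbb ER_1(y_B)^2\le C\Big(\frac{\mathbb E\|\delta\|^2}{\lambda^2}+H\Big). \tag{5}$$

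### B.2 Proof of Theorem 1

Let $x=x^{k_0}$. The $K$ models lie in the first epoch and at most $n\le2K/B$ further epochs. Denote the starting models of these further epochs by $y^{(0)},\dots,y^{(n-1)}$, and their displacements by $\delta^{(i)}$.

In the first epoch, convexity of $h$ and smoothness of $f$ give

$$\Psi(y_B)-\Psi(y)\le R(y_B)\|\delta\|+\tfrac L2\|\delta\|^2.$$

Lemmas 4 and 5 therefore imply $L\,\mathbb E\Delta(y^{(0)})\le C(L\Delta(x)+\ell s^2/B)$.

For the further epochs, set

$$X=\sum_{i<n}\mathbb ER(y^{(i)})^2,\qquad Y=\lambda^{-2}\sum_{i<n}\mathbb E\|\delta^{(i)}\|^2,\qquad Z=(n+1)\ell s^2/B.$$

These are finite by Lemmas 4 and 5. Summing (5) and (4) gives

$$X\le\mathbb ER(y^{(0)})^2+C(Y+c_0^2X+Z),\qquad Y\le\frac{4\,\mathbb E\Delta(y^{(0)})}{\lambda}+C(c_0^2X+Z).$$

Fix $c_0$ small enough to absorb the terms containing $X$. Then $X\le C(L\Delta(x)+Z)$.

Each epoch contains its starting model at most $T+1\le2B$ times before the models $y_t$. By Lemma 5,

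$$\sum_{k=k_0}^{k_0+K-1}\mathbb ER(x^k)^2\le CB\big(R(x)^2+X+Z\big)\le CBL\Delta(x)+\frac{CK\ell s^2}{B}.$$

Dividing by $K$ proves the theorem. ∎

### B.3 Proof of Corollary 1

Take $B=\max\{16,T,\lceil\sqrt{K\kappa s^2/(L\Delta)}\rceil\}$. The hypothesis gives $B\le K$, and hence $\ell\le C\kappa$. Substitute into the last display, which requires only $K\ge B$. ∎

### B.4 Proof of milestone lemmas

Fix a block, and call step $t$ *live* if Algorithm 1 updates the block at that step. Let $\varrho(x)=\operatorname{dist}(-g,\partial h(x))$ be the block residual with the gradient held at $g$. Put $\varrho=\varrho(y)$, and choose $v\in\partial h(y)$ with $\|g+v\|=\varrho$.

By Lemma 1(2), a live step produces $y_t=S_{\theta_t}(z_t)$, where $z_t=y+\theta_pu(y)-\eta(t-p)g-\eta te_t$. If $p>0$, a block with a live step has $y\ne0$ and $v=\mu u(y)$. Thus, in all cases,

$$z_t=y+\eta tv-\eta s_j\sqrt{\ell p}\;u(y)-\eta(t-p)(g+v)-\eta te_t. \tag{6}$$

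Now compare

$$y=\operatorname{prox}_{\eta th}(y+\eta tv)\quad\text{and}\quad y_t=\operatorname{prox}_{\eta th}(z_t+\eta tr_tu(z_t)).$$

Since $s_j\sqrt{\ell p}\le tr_t$, the arguments differ by at most $\eta t(\varrho+\|e_t\|+2r_t)$. Nonexpansiveness of $\operatorname{prox}$ and of $\mathrm{Id}-\operatorname{prox}$ gives, at every live step,

$$\|y_t-y\|\le\eta t(\varrho+\|e_t\|+2r_t),\qquad\varrho(y_t)\le2\varrho+\|e_t\|+2r_t. \tag{7}$$

**Proof of Lemma 4.** Let $Q_t=\mathbb E\max_{i\le t}\|y_i-y\|^2$ for the full vector. A block does not move after its last live step. Its displacement up to step $t$ is therefore at most the maximum of the first bound in (7) over $i\le t$.

Square this maximum and sum over blocks. Apply Doob's inequality to $i\alpha_i$ and the Cauchy–Schwarz inequality to $i\beta_i$. This gives

$$Q_t\le4\eta^2\big(t^2R(y)^2+4ts^2+t^2L^2Q_{t-1}+4t\ell s^2\big).$$

By induction $Q_t$ is finite. Since $4\eta^2t^2L^2\le1/4$ and $Q_{t-1}\le Q_t$, the first claim follows.

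For the second, $b_j^2\le\sum_i\|\tilde g_{i,j}-g_j\|^2/i$. Hence $\sum_j\mathbb Eb_j^2\le\sum_iL^2Q_i/i\le Cc_0^2V$. ∎

**Proof of Lemma 5.** We show that every block satisfies

$$\sum_t\mathbb E\varrho(y_t)^2\le C\big(B\varrho^2+B\,\mathbb Eb_j^2+\ell s_j^2\big). \tag{8}$$

If $y_t=0$, then $\varrho(y_t)\le\varrho$ by Lemma 1(3). If $y_t\ne0$, step $t$ is live, and there are three cases.

*The block is scalar.* Here $\varrho(y_t)$ is one of the two fixed numbers $|g\pm\mu|$. By (7), it is at most $3r_t+X_t$, where $X_t=2\varrho+b_j+(|\alpha_t|-r_t)_+$. So it is at most $6r_t$ or at most $2X_t$, and

$$\varrho(y_t)^2\le4X_t^2+\sum_{a\in\{|g+\mu|,\,|g-\mu|\}}a^2\,\mathbf 1[a\le6r_t].$$

*The block is not scalar and $y\ne0$.* Put $\gamma=\|y\|+\eta t\mu-\eta s_j\sqrt{\ell p}$. By (6), $\|z_t-\gamma u(y)\|\le\eta t(\varrho+\|e_t\|)$. If $\mu\ge2r_t$, then $\gamma>\eta t\mu/2$, and the triangle inequality gives $\gamma\|u(z_t)-u(y)\|\le2\|z_t-\gamma u(y)\|$. Otherwise we use $\|u(z_t)-u(y)\|\le2$. Together,

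$$\varrho(y_t)\le\varrho+\mu\|u(z_t)-u(y)\|\le5\varrho+4\|e_t\|+2\mu\,\mathbf 1[\mu\le2r_t].$$

*The block is not scalar and $y=0$.* Then $p=0$ and $z_t=-\eta t(g+e_t)$, so

$$\varrho(y_t)=\|g+\mu u(z_t)\|\le\big|\mu-\|g\|\big|+2\|e_t\|.$$

If $\|g\|\ge\mu$, the first term equals $\varrho$. Otherwise call it $a$. Since $y_t\ne0$, we have $\|g+e_t\|>\mu-r_t$, and so $a<r_t+\|e_t\|$. This implies $a\le a\,\mathbf 1[a\le2r_t]+2\|e_t\|$.

In each case, Lemmas 2 and 3 give (8). For the full vector,

$$R(y_t)^2\le2\sum_j\varrho_j(y_{t,j})^2+2L^2\|y_t-y\|^2.$$

The first claim follows from (8) and Lemma 4. For the second, use the bound $\varrho(y_B)\le2\varrho+\|e_B\|+2r_B$, which holds whether or not $y_B=0$. ∎

**Proof of Lemma 6.** Let $t$ be the last live step of a block. Then

$$y_B=\operatorname{prox}_{\eta th}\big(y-\eta t(g+e_t-r_tu(z_t))\big). \tag{9}$$

Let $m_j$ be the maximum defined in Lemma 2. By (3) and Young's inequality,

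$$\langle g,\delta\rangle+h(y_B)-h(y)\le-\frac{\|\delta\|^2}{2\eta t}+\frac{\eta t}2(\|e_t\|+r_t)^2\le-\frac{\|\delta\|^2}{2\lambda}+\frac{3\eta}2\big(m_j+Bb_j^2+\ell s_j^2\big).$$

Sum over blocks, and use smoothness of $f$ with $L\lambda\le1/2$. Lemmas 2 and 4 then give (4).

If a block of $y_B$ is nonzero, then (9) holds with $t=B$, so $\varrho(y_B)\le\|\delta\|/\lambda+\|e_B\|+r_B$. Summing over these blocks and using $\|\nabla f(y_B)-g\|\le\|\delta\|/\lambda$ bounds $\mathbb ER_1(y_B)^2$ as claimed.

Finally, take a block with $y=0$. Consider the event that $\|\alpha_t\|\le r_t$ for all $t$, which has probability at least $1/2$. On this event there are two possibilities.

- Step $B$ is live. Then (9) and Lemma 1(4) give $\varrho\le\|\delta\|/\lambda+b_j+2r_B$.
- The block is set to zero at a live step $t<B$. On a norm block this means $\|g+e_t\|\le\mu-r_t$. On a sign block it means $g+e_t\ge r_t$. In both cases $\varrho\le b_j$.

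Since $\varrho$ is fixed at the start of the epoch,

$$\varrho^2/2\le\mathbb E\big(\|\delta\|/\lambda+b_j+2r_B\big)^2.$$

Summing over the zero blocks and applying Lemma 4 completes (5). ∎

## Appendix C. Lower Bounds for Stateless Rules

Translate the vertex to the origin and put $D=\partial h(0)$. Rescale the objective so that $\sigma^2/N=2$. We use the problems

$$f_w(x)=\tfrac L2\|x\|^2-\langle w,x\rangle,\qquad\tilde G=Lx-Y,\qquad Y=w+\zeta.$$

Here $\zeta$ is standard Gaussian on a fixed subspace $E$ of dimension at most two. All vectors $w$ below lie in one translate of $E$.

Say that $w$ has *depth* $a$ if the closed ball of radius $a$ around $w$ lies in $D$. Then $\Delta(0)=0$, and

$$R(x)\ge a\quad\text{for all }x\ne0. \tag{10}$$

Indeed, $w+ax/\|x\|\in\partial h(0)$. Monotonicity of $\partial h$ then gives $\langle Lx-w+v,x\rangle\ge a\|x\|$ for all $v\in\partial h(x)$.

We may assume $\phi\le M^{-0.99}$, since otherwise the first claim is immediate for large $M$. Set

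$$W=6M,\qquad\varepsilon=M^{-0.45},\qquad\bar a=M^{-0.05}.$$

Start at $x^{k_0}=0$, and consider the window $x^{k_0},\dots,x^{k_0+W-1}$. Let $A$ be the number of nonzero models in it. Let $\Gamma_w(k_0)$ be the expected sum of $R^2$ over it. All $o(1)$ terms refer to $M\to\infty$ and are uniform in the rule and in $k_0$.

### C.1 Milestone lemmas

**Lemma 7.** *If $w$ has depth $a$, then $a^2\,\mathbb E_wA\le\Gamma_w(k_0)\le W\phi$. If $\operatorname{dist}(w,D)=\varepsilon$, then $\mathbb P_w(A>M)\ge1/3$.*

We realize the window as follows. For each time $k$, draw independently the outcome $Z_k$ of one update from the origin, and use it if $x^k=0$. Draw also an independent sequence $Y_1,Y_2,\dots$ of copies of $Y$, and use $Y_i$ to update the $i$th nonzero model. Because the rule is stateless, this run has the correct law.

Call an event *$t$-determined* if it depends only on $Z=(Z_k)$, the seeds, and $Y_1,\dots,Y_t$. The run up to and including its $(t+1)$th nonzero model is a function of these variables. In particular, $\{A>t\}$ is $t$-determined.

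The next lemma says that the gradients received at the vertex are almost useless.

**Lemma 8.** *Let $\bar w$ have depth $\bar a$. Let $w,w'$ lie within distance $2\bar a$ of $\bar w$, with $\|w-w'\|\le2M^{-0.2}$. Every $t$-determined event $\mathcal E$ satisfies*

$$|\mathbb P_w(\mathcal E)-\mathbb P_{w'}(\mathcal E)|\le\tfrac12\sqrt t\,\|w-w'\|+o(1), \tag{11}$$

$$\mathbb P_w(\mathcal E)\le\sqrt{\mathbb P_{w'}(\mathcal E)}\;e^{t\|w-w'\|^2/2}+o(1). \tag{12}$$

### C.2 Proof of Theorem 2

We construct a distribution $\pi$ on vectors of depth at least $\varepsilon$, independent of $k_0$, such that

$$\int\Gamma_w(k_0)\,d\pi(w)\ge c\,\kappa(M). \tag{13}$$

By Lemma 7, this gives $\phi\ge c\kappa(M)/W$, which is the first claim.

**Case (a).** Take an interior point of $D$ and a boundary point $v$ nearest to it. Let $u$ be the unit vector from the former to the latter, and let $E=\mathbb Ru$. A ball inside $D$ touches the boundary at $v$, so the supporting hyperplane there has normal $u$. Hence $w_a=v-au$ has depth $a$ for all small $a>0$, and $w'=v+\varepsilon u$ is at distance $\varepsilon$ from $D$. We apply Lemma 8 with $\bar w=w_{\bar a}$.

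Let $a_i=M^{-0.2}(\log M)^{-i}$ for all $i\ge0$ such that $a_i\ge\varepsilon$. There are at least $c\log M/\log\log M$ such indices, and $\|w_{a_i}-w'\|\le2a_i$. Let $\pi$ be uniform on the $w_{a_i}$. Put

$$\Lambda=\tfrac18\log\log M,\qquad t_i'=\lfloor a_i^{-2}/400\rfloor,\qquad t_i=\lfloor\Lambda a_i^{-2}\rfloor,\qquad\mathcal E_i=\{t_i'<A\le t_i\}.$$

For large $M$, the events $\mathcal E_i$ are disjoint and $t_i'<M$. Lemma 7 and (11) give

$$\mathbb P_{w_{a_i}}(A>t_i')\ge\tfrac13-\tfrac1{20}-o(1)\ge\tfrac14.$$

Call $i$ *cheap* if $\Gamma_{w_{a_i}}(k_0)\le\Lambda/8$. For such $i$, Lemma 7 and Markov's inequality give $\mathbb P_{w_{a_i}}(A>t_i)\le1/8$. Thus $\mathbb P_{w_{a_i}}(\mathcal E_i)\ge1/8$, and (12) yields

$$\mathbb P_{w'}(\mathcal E_i)\ge\frac{e^{-4\Lambda}}{100}=\frac1{100\sqrt{\log M}}.$$

By disjointness, at most $100\sqrt{\log M}$ indices are cheap. For large $M$ this is fewer than half of them. The integral in (13) is therefore at least $\Lambda/16$.

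**Case (b).** Let $E$ be a plane, and let $e_\psi$ be its unit vector at angle $\psi$. Let $\pi$ be the law of $w_\psi=(\mu-\varepsilon)e_\psi$ for uniform $\psi$. We apply Lemma 8 with $\bar w=(\mu-\bar a)e_\psi$.

For $x\ne0$, define $\hat w(x)=(\mu-\varepsilon)x/\|x\|$. For unit vectors $e,e'$ we have $\|\alpha e-\beta e'\|^2=(\alpha-\beta)^2+\alpha\beta\|e-e'\|^2$. Under $w_\psi$, this implies

$$R(x)=\Big\|(\mu+L\|x\|)\frac{x}{\|x\|}-w_\psi\Big\|\ge\|\hat w(x)-w_\psi\|.$$

Fix an integer $t\in[M^{0.4},M^{0.8}]$. Comparing with $(\mu+\varepsilon)e_\psi$ through Lemma 7 and (11) gives $\mathbb P_{w_\psi}(A>t)\ge1/3-o(1)$. On $\{A>t\}$, let $X_t$ be the $(t+1)$th nonzero model. Put $\gamma_t=1/(10\sqrt t)$ and

$$\mathcal B_\psi=\{A>t,\ \|\hat w(X_t)-w_\psi\|\ge\gamma_t/2\}.$$

Obtain $\psi'$ from $\psi$ by a fixed rotation such that $\|w_{\psi'}-w_\psi\|=\gamma_t$. By the triangle inequality, $\mathcal B_\psi\cup\mathcal B_{\psi'}=\{A>t\}$. Hence (11) gives

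$$\mathbb P_{w_\psi}(\mathcal B_\psi)+\mathbb P_{w_{\psi'}}(\mathcal B_{\psi'})\ge\tfrac13-\tfrac1{20}-o(1)\ge\tfrac14.$$

The average of $\mathbb P_{w_\psi}(\mathcal B_\psi)$ over $\psi$ is thus at least $1/8$. Different values of $t$ concern different times in the window. The integral in (13) is therefore at least $\sum_t\gamma_t^2/32\ge c\log M$.

**Persistence.** Run the rule from $x^1=0$ on a problem $w$ in the support of $\pi$. Let $p_k=\mathbb P_w(x^k\ne0)$. By (2) and (10), $\sum_{k\le K}p_k\le K\phi/\varepsilon^2$ for $K\ge M$. Each time belongs to at most $W$ windows. The Markov property and Lemma 7 give

$$W\sum_{k<K+W}\mathbb E_wR(x^k)^2\ge\sum_{k\le K}(1-p_k)\Gamma_w(k)\ge\sum_{k\le K}\Gamma_w(k)-\frac{KW\phi^2}{\varepsilon^2}.$$

Here $W\phi^2/\varepsilon^2\le6M^{-0.08}$. Integrate over $\pi$, apply (13), divide by $KW$, and let $K\to\infty$. The time averages are bounded by $\phi$, so the reverse Fatou lemma applies. It gives a vector $w$ whose limit superior is at least $c\kappa(M)/M$. ∎

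### C.3 Proof of milestone lemmas

**Proof of Lemma 7.** The first claim follows from (10) and from (2) with $\Delta(0)=0$.

For the second, $R(0)=\varepsilon$, and strong convexity gives $L\Delta(0)\le\frac32\varepsilon^2$. For large $M$ we have $\phi\le\varepsilon^2/4$, so (2) yields

$$\varepsilon^2(W-\mathbb E_wA)\le\tfrac32M\varepsilon^2+W\phi\le\varepsilon^2W/2.$$

Thus $\mathbb E_wA\ge W/2$. Since $A\le W$, we get $\mathbb P_w(A\ge W/4)\ge1/3$. Finally, $W/4>M$. ∎

**Proof of Lemma 8.** Let $q_k=\mathbb P_{\bar w}(Z_k\ne0)$ for $k_0\le k\le k_0+W-2$. If $Z_k\ne0$, then $x^k$ or $x^{k+1}$ is nonzero. Lemma 7 therefore gives

$$\sum_kq_k\le2\,\mathbb E_{\bar w}A\le2W\phi/\bar a^2\le12M^{0.11}.$$

Let $\rho_w$ be the Gaussian density of $Y$. Suppose $\|Y-\bar w\|\le\log M$. For large $M$, throughout the ball $\|w-\bar w\|\le2\bar a$, the ratio $\rho_w(Y)/\rho_{\bar w}(Y)$ is at most $2$. Its gradient in $w$ then has norm at most $4\log M$. Hence

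$$|\rho_w(Y)-\rho_{w'}(Y)|\le4\log M\,\|w-w'\|\,\rho_{\bar w}(Y).$$

The event $\|Y-\bar w\|>\log M$ has probability $o(1/M)$ under both $w$ and $w'$.

The total variation distance between the two laws of $Z_k$ is at most the integral of $|\rho_w-\rho_{w'}|$ over the inputs and seeds that give $Z_k\ne0$. Summing over $k$, the two laws of $Z$ are within

$$4\log M\cdot2M^{-0.2}\cdot12M^{0.11}+o(1)=o(1).$$

Up to this error, we may give $Z$ its law under $w'$ in both experiments. They then differ only in the law of $Y_1,\dots,Y_t$. The relative entropy is $t\|w-w'\|^2/2$, so Pinsker's inequality gives (11). The likelihood ratio has second moment $e^{t\|w-w'\|^2}$, so the Cauchy–Schwarz inequality gives (12). ∎
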